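# 1 Summing over local alignments beats every Smith-Waterman score

Claude

*Autonomous unpublished manuscript*

The local alignment kernel adds up the contributions of all alignments of two sequences, whereas the Smith-Waterman score keeps only the best one. We ask whether a better choice of substitution matrix and gap penalty can make up for the information lost by taking the maximum. In the standard pair model of homology, it cannot as soon as insertions and deletions occur. At equal sensitivity, every Smith-Waterman score with a symmetric matrix and a nondecreasing subadditive gap penalty produces exponentially more false positives than the kernel. The exponent is uniform over all such scores, even if they are tuned separately for each sequence length.

## 1.1 Introduction

Homology between biological sequences is usually assessed through the score of their best local alignment (Smith and Waterman, 1981), called the SW score below. Vert, Saigo, and Akutsu (2004) replaced the maximum over alignments by a sum of exponentiated scores. The result is the local alignment (LA) kernel, from which the SW score is recovered as a parameter $\beta$ tends to infinity. On a remote homology benchmark they obtained better results with $\beta=0.5$ than with $\beta=\infty$.

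That comparison used one substitution matrix and one gap penalty, so it has two possible explanations. Suboptimal alignments may carry evidence that no single alignment can supply. Alternatively, summing may only correct the parameters. For example, a gap that fits in several places is effectively cheaper in the sum, and a lower gap penalty might give the SW score the same benefit.

Earlier work does not decide between these explanations. A sum over alignments is essentially a likelihood ratio (Bucher and Hofmann, 1996; Durbin et al., 1998), and Eddy (2008) advocated it on these grounds. The Neyman-Pearson lemma shows that a likelihood ratio cannot be beaten, but not that its competitors lose a significant amount. Without gaps they need not: the best segment under a log-odds matrix carries all the information to first order (Karlin and Altschul, 1990; Altschul, 1991). With gaps, the tail of the SW score of unrelated sequences was studied by Arratia and Waterman (1994) and Grossmann and Yakir (2004). The closest comparison of a sum with a maximum that we know is that of Arias-Castro et al. (2008), for a path hidden in a graph of independent variables. We know of no result separating the sum from the best SW score.

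We prove such a separation, measuring a score by the exponential rate at which its false positives vanish, in the manner of Bahadur (1971). An SW score with the optimal rate would have to agree with the logarithm of the LA kernel on every pair of sequences, however atypical, and it cannot do so on repetitions of a single letter.

Section 1.2 sets up the question, and section 1.3 answers it. Section 1.4 presents the two main steps of the argument, and section 1.5 discusses its limits. The longer proofs are in three appendices.

## 1.2 Alignment Scores and Homology Detection

### 1.2.1 Notations

Let $\mathcal A$ be a finite alphabet. For a pair of strings $u=(\mathbf x,\mathbf y)$, let $|u|=|\mathbf x|+|\mathbf y|$. Pairs are concatenated coordinatewise. A *subpair* of $u$ consists of a contiguous substring of $\mathbf x$ and one of $\mathbf y$. An *alignment* $\pi$ of $u$ is a possibly empty list of *columns* $(i_1,j_1),\dots,(i_h,j_h)$, which are pairs of positions, strictly increasing in both coordinates. We write $z_+=\max(z,0)$.

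**Definition 1.1** *A* scheme *$\theta=(S,g)$ consists of a symmetric matrix $S\in\mathbb R^{\mathcal A\times\mathcal A}$ and a nondecreasing function $g:\mathbb N\to[0,\infty)$ with $g(0)=0$ and $g(\ell+\ell')\le g(\ell)+g(\ell')$. The score of an alignment is*

$$s_\theta(\pi)=\sum_{t=1}^{h}S(x_{i_t},y_{j_t})-\sum_{t=1}^{h-1}\big[g(i_{t+1}-i_t-1)+g(j_{t+1}-j_t-1)\big].$$

*The SW score and the LA kernel are*

$$SW_\theta(u)=\max_\pi s_\theta(\pi),\qquad k_\theta(u)=\sum_\pi e^{s_\theta(\pi)}.$$

The parameter $\beta$ is absorbed into $\theta$. All concave nondecreasing gap penalties are allowed, including logarithmic ones and affine ones whose opening cost is at least their extension cost.

### 1.2.2 A Model of Homology

Fix a positive probability distribution $p$ on $\mathcal A$. A *random string* has independent letters of law $p$, and $Q(u)$ denotes the product of $p$ over all letters of $u$. Fix also:

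- a positive symmetric distribution $r\ne p\otimes p$ on $\mathcal A^2$ with marginals $p$, whose odds ratio is $W(a,b)=r(a,b)/(p(a)p(b))$;
- a distribution $q(\ell)=q_0e^{-g_0(\ell)}$ on $\mathbb N$, where $g_0$ is a gap penalty as in definition 1.1 with $g_0(\ell)\ge c\ell$ for some $c>0$.

**Definition 1.2** *A* step *is a pair $(\mathbf x'a,\mathbf y'b)$, where $(a,b)$ has law $r$, and $\mathbf x',\mathbf y'$ are random strings with lengths of law $q$, the three being independent. The letters $a,b$ form a* true column*. Let $\omega_1,\omega_2,\dots$ be independent steps and $\Omega_m=\omega_1\cdots\omega_m$. The law of the first $n$ letters of each of the two sequences $\omega_1\omega_2\cdots$ is denoted $P_n$. The law of two independent random strings of length $n$ is denoted $Q_n$.*

For affine $g_0$ this is a pair hidden Markov model. Let $\mu$ be the mean length of one string of a step. The LA kernel matched to the model is

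$$k=k_{\theta_0},\qquad \theta_0=\big(\ln(q_0^2W),\,g_0\big).$$

It is a positive definite kernel when $W$ is positive semidefinite (Vert et al., 2004), although we do not need this.

**Definition 1.3** *The rate of false positives of a score $T$ at sensitivity $\alpha\in(0,1)$ is*

$$RFP_{n,\alpha}(T)=\inf\{Q_n(T\ge t):\ P_n(T\ge t)\ge\alpha\}.$$

For $\alpha=1/2$ this is the population version of the median RFP reported in homology benchmarks.

### 1.2.3 Can a Well-Tuned SW Score Replace the LA Kernel?

Comparing $k$ with $SW_{\theta_0}$ alone would be unfair. If $q_0^2W\le1$, for instance, that score is identically zero. We therefore let the scheme depend on the model and on $n$. In the absence of gaps this freedom is enough.

**Proposition 1.4** *If $q$ is replaced by the point mass at $0$, then for every $n$ there is a scheme whose SW score equals $\ln(P_n/Q_n)$ up to an additive constant.*

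**Proof** Take $S=\ln W+M$. For $M$ large enough, the best alignment is the only one with $n$ columns. Its score is $nM+\sum_i\ln W(x_i,y_i)$. ■

## 1.3 Rates of False Positives

We return to the model of section 1.2.2. The following version of Stein's lemma, proved in appendix A, provides the reference rate.

**Theorem 1.5** *There is $I>0$ such that $n^{-1}\ln k\to I$ in $P_n$-probability. For every $\alpha\in(0,1)$,*

$$RFP_{n,\alpha}(k)=e^{-nI+o(n)},$$

*and every sequence of scores $T_n$ satisfies $RFP_{n,\alpha}(T_n)\ge e^{-nI-o(n)}$.*

Our main result, proved in appendix C, is that SW scores stay uniformly away from this rate.

**Theorem 1.6** *There is $\delta>0$, depending only on $(p,q,r)$, such that for every $\alpha\in(0,1)$ and all sufficiently large $n$,*

$$\inf_\theta\, RFP_{n,\alpha}(SW_\theta)\ \ge\ e^{\delta n}\,RFP_{n,\alpha}(k),\tag{1.1}$$

*where the infimum is over all schemes.*

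Thus, as the required rate of false positives tends to zero, the best SW score needs sequences longer by a factor of at least $I/(I-\delta)-o(1)$. This holds however rare the gaps are, and however strong or weak the conservation of letters is.

## 1.4 Why Tuning Fails

A score can be rescaled without changing the tests it defines, so we first fix a scale.

**Definition 1.7** *A positive function $K$ of pairs is* calibrated *if there is $C$ such that*

$$\mathbb E\,K(\mathbf x,\mathbf y)\le(2+|\mathbf x|+|\mathbf y|)^C$$

*for independent random strings of any given lengths. It is* strongly calibrated *if the same bound holds when either string is fixed arbitrarily and the other is random.*

The kernel $k$ is strongly calibrated. Indeed, averaging over one string replaces each factor $W$ by $1$. The alignments with a given first column and a given number of columns then have total weight at most $1$.

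The first step, proved in appendix B, turns optimality on typical pairs into a constraint on all pairs. It is modeled on the fact that two regular potentials with the same equilibrium state are cohomologous up to a constant (Bowen, 1975). That fact does not apply directly, because an alignment score is not a sum of local terms.

**Proposition 1.8** *Let $\theta$ be a scheme, in which entries of $S$ may also be $-\infty$. Suppose that $e^{SW_\theta}$ is calibrated and that $\limsup_m m^{-1}\mathbb E\,SW_\theta(\Omega_m)\ge\mu I$. Then there is $C$ such that, for every pair $u$,*

$$|SW_\theta(u)-\ln k(u)|\le C\ln(2+|u|).\tag{1.2}$$

The second step shows that this constraint cannot be met.

**Proposition 1.9** *No scheme, with or without entries $-\infty$, satisfies (1.2).*

**Proof** Choose $a,b$ with $w=W(a,b)>1$, and put $n'=\lceil2\mu n\rceil$. Every scheme has

$$SW_\theta(a^n,b^n)=SW_\theta(a^n,b^{n'})=n\,S(a,b)_+ .$$

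It is therefore enough to show that $k(a^n,b^{n'})/k(a^n,b^n)$ grows exponentially.

Let $\tau_t$ be the length of the first string of $\Omega_t$, and let $\varphi(z)=\mathbb Ez^{\tau_1}$. Define $z_0,z_1\in(0,1)$ by $w\varphi(z_0)^2=1$ and $w\varphi(z_1)=1$. Since $\tau_1$ is not constant, $\varphi(z_0^2)>\varphi(z_0)^2=\varphi(z_1)$. Hence $z_1<z_0^2$.

Sort the alignments by their first column and their number of columns. The bound $\Pr(\tau_t\le n)\le z_0^{-n}\varphi(z_0)^t$ gives

$$k(a^n,b^n)\le1+n^2\sum_{t=1}^nw^t\Pr(\tau_{t-1}\le n)^2\le1+wn^3z_0^{-2n}.$$

For the longer pair, keep only the alignments that use the last letter of $a^n$, and charge their initial gaps as well. By Markov's inequality,

$$k(a^n,b^{n'})\ge\sum_{t=1}^nw^t\Pr(\tau_t=n)\Pr(\tau_t\le n')\ge\frac{z_1^{-n}}2\sum_{t=1}^nw^tz_1^n\Pr(\tau_t=n).$$

The last sum is the probability that a renewal process with step law $wz_1^\ell\Pr(\tau_1=\ell)$ visits $n$. It has a positive limit by the renewal theorem. As $z_1<z_0^2$, the ratio grows exponentially. ■

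## 1.5 Discussion and Conclusion

In the pair model, suboptimal alignments hold an amount of evidence proportional to the sequence length that no retuning of the SW score recovers. By proposition 1.4, this effect is due to insertions and deletions. It supports the interpretation that Vert et al. (2004) gave to their experiments, although our result concerns pairwise tests and their benchmark used support vector machines.

The proof obtains $\delta$ by compactness and uses rare patterns as witnesses. It therefore gives no estimate of the loss for realistic protein parameters. It also does not cover asymmetric matrices, gap penalties outside definition 1.1, or best-path scores of general weighted transducers. We do not know whether the fraction of $I$ retained by the best SW score tends to zero as $r$ approaches $p\otimes p$.

## Appendix A: Proof of Theorem 1.5

We first collect facts that hold for sums and maxima alike. Constants $c,C>0$ may change from line to line.

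The *global score* $\bar s_\theta(\pi)$ is $s_\theta(\pi)$ minus the penalties of the unaligned prefixes and suffixes of the two strings. The empty alignment has global score $-g(|\mathbf x|)-g(|\mathbf y|)$. Let $(K,G)$ denote either of the pairs of functions

$$\Big(\sum_\pi e^{s_\theta(\pi)},\ \sum_\pi e^{\bar s_\theta(\pi)}\Big)\qquad\text{or}\qquad\Big(\max_\pi e^{s_\theta(\pi)},\ \max_\pi e^{\bar s_\theta(\pi)}\Big).$$

Entries $-\infty$ are allowed in $S$. We write $G_0$ for the sum version of $G$ under $\theta_0$, and $G_\theta$ for the maximum version under $\theta$.

Concatenation of alignments is injective, and $g$ is nonnegative and subadditive. Hence

$$G(uv)\ge G(u)G(v),\qquad e^{-g(1)|u|}\le G(u)\le K(u),\qquad 1\le K(u)\le e^{C|u|}.\tag{1.3}$$

Passing to a subpair cannot increase $K$. A nonempty alignment has no end gaps in the subpair it spans, so

$$K(u)\le1+\sum_vG(v),\tag{1.4}$$

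where $v$ ranges over the occurrences of subpairs with both strings nonempty. The right side has at most $(2+|u|)^4$ terms.

If both strings are cut into pieces, the columns of an alignment that lie in one *box* $(\mathbf x_a,\mathbf y_b)$ are consecutive. These groups of columns determine the alignment, and dropping the penalties between groups cannot decrease its score. Thus

$$K(\mathbf x_1\cdots\mathbf x_N,\ \mathbf y_1\cdots\mathbf y_N)\le\prod_{a,b}K(\mathbf x_a,\mathbf y_b).\tag{1.5}$$

A *block* $B=(\mathbf x(B),\mathbf y(B))$ is a concatenation of consecutive steps. If $B,B'$ are disjoint blocks of at most $m$ steps, then $\mathbf x(B)$ and $\mathbf y(B')$ are independent random strings given their lengths. For calibrated $K$, Markov's inequality gives $\Pr(\ln K(\mathbf x(B),\mathbf y(B'))>z)\le(2m)^Ce^{-z}$. In particular, in the $L^4$ norm,

$$\big\|\ln K(\mathbf x(B),\mathbf y(B'))\big\|_4\le C\ln(2m).\tag{1.6}$$

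Here $C$ depends only on the model and the calibration constant.

By (1.3) and the theorem of Kingman (1968), $m^{-1}\ln G(\Omega_m)$ converges in $L^1$ to

$$\gamma=\sup_m m^{-1}\,\mathbb E\ln G(\Omega_m).$$

We call $\gamma$ the *rate* of $G$, and denote the rate of $G_0$ by $\gamma_0$.

**Lemma 1.10** *If $K$ is calibrated, then $m^{-1}\ln K(\Omega_m)\to\gamma_+$ in $L^1$.*

**Proof** The lower bound follows from $K\ge\max(1,G)$, and uniform integrability follows from (1.3).

For the upper bound, cut $\Omega_m$ into $N$ blocks $B_1,\dots,B_N$ with nearly equal numbers of steps. Put $A=\prod_{a\ne b}K(\mathbf x(B_a),\mathbf y(B_b))$. Suppose that the first and last diagonal boxes visited by an alignment have indices $a\le b$. Its portion from the first of these boxes to the last is an alignment of $B_a\cdots B_b$, whose end gaps cost at most $g(1)(|B_a|+|B_b|)$. Its other columns lie in off-diagonal boxes. Therefore

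$$K(\Omega_m)\le A\Big(1+\sum_{a\le b}e^{g(1)(|B_a|+|B_b|)}\,G(B_a\cdots B_b)\Big).$$

By (1.6), $m^{-1}\ln K(\Omega_m)\le\gamma_++4\mu g(1)/N+o(1)$ in probability. Let $N\to\infty$. ■

Each way of producing $u$ in $m$ steps has probability $Q(u)\exp\bar s_{\theta_0}(\pi)$, where $\pi$ consists of the true columns. Consequently

$$\Pr(\Omega_m=u)\le Q(u)\,G_0(u).\tag{1.7}$$

The next lemma is a counterpart of the positivity of the information rate of the deletion channel with independent inputs; see Jeong and Pernice (2026).

**Lemma 1.11** *The rate $\gamma_0$ is positive.*

**Proof** Choose functions $f,h$ on $\mathcal A$, centered under $p$, with $\sum_{a,b}r(a,b)f(a)h(b)=1$. Define

$$T(u)=\sum_{|i-j|\le m^{3/5}}f(x_i)h(y_j),\qquad E=\{u:\ |u|\le3\mu m,\ T(u)\ge m/2\}.$$

With probability tending to one, the gap lengths are such that $|\Omega_m|\le3\mu m$ and all true columns satisfy $|i-j|\le m^{3/5}$. Given such lengths, the true columns contribute mean $m$ and variance $O(m)$ to $T$. The other $O(m^{8/5})$ terms are centered, and each is correlated with a bounded number of them. Chebyshev's inequality gives $\Pr(\Omega_m\in E)\to1$.

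Now take independent random strings of total length at most $3\mu m$. By Hoeffding's inequality, all the sums $\sum_{j:|i-j|\le m^{3/5}}h(y_j)$ have absolute value at most $m^{2/5}$, except with probability $Cme^{-cm^{1/5}}$. Given such a $\mathbf y$, the same inequality bounds the probability of $T\ge m/2$ by $e^{-cm^{1/5}}$. Summing over the lengths gives $\sum_{u\in E}Q(u)\le e^{-cm^{1/5}}$ for large $m$. By (1.7), $\ln G_0(\Omega_m)\ge cm^{1/5}/2$ with probability tending to one.

Inequality (1.7) also gives

$$\Pr\big(\ln G_0(\Omega_m)\le-z,\ |\Omega_m|\le3\mu m\big)\le Cm^2e^{-z}.$$

The event $|\Omega_m|>3\mu m$ has exponentially small probability, so by (1.3) the negative part of $\ln G_0(\Omega_m)$ has mean $O(\ln m)$. Hence $\mathbb E\ln G_0(\Omega_m)>0$ for large $m$. ■

Set $I=\gamma_0/\mu$. For any $\eta>0$, with probability tending to one, the pair of prefixes of length $n$ contains $\Omega_{\lfloor(1-\eta)n/\mu\rfloor}$ and is contained in $\Omega_{\lceil(1+\eta)n/\mu\rceil}$. Lemma 1.10 thus yields $n^{-1}\ln k\to I$ in $P_n$-probability.

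By calibration, $Q_n(k\ge e^{n(I-\eta)})\le(2+2n)^Ce^{-n(I-\eta)}$, which proves the upper bound on the RFP of $k$. For the lower bound, summing over the true columns inside the two prefixes gives $P_n(u)\le Q(u)k(u)$. Every event $F$ with $P_n(F)\ge\alpha$ therefore satisfies

$$Q_n(F)\ge e^{-n(I+\eta)}\,P_n\big(F,\ k\le e^{n(I+\eta)}\big)\ge(\alpha-o(1))\,e^{-n(I+\eta)}.$$

This completes the proof of theorem 1.5. ■

## Appendix B: Proof of Proposition 1.8

In the next two lemmas, $K$ is calibrated and $G$ has rate $\gamma>0$. The first shows that removing letters from one end of a homologous pair is costly.

**Lemma 1.12** *There are $c,C>0$ such that for every $m$ there is a random variable $D\ge0$, with $\mathbb ED\le C$, satisfying*

$$G(\Omega_m^{ij})\le e^{D-c(i+j)}\,G(\Omega_m)$$

*for all possible $i,j$. Here $\Omega_m^{ij}$ is obtained by deleting the first $i$ and the first $j$ letters of the two strings. The same statement holds for deletion of the last letters.*

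**Proof** We may assume $m\ge1$. Choose $\eta,c>0$ with $2\mu\,(g(1)\eta+c(1+\eta))\le\gamma/4$. Put $m_0=0$ and $m_{l+1}=\lfloor(1+\eta)m_l\rfloor+1$. Let $B_l$ be the block of steps $m_l+1,\dots,m_{l+1}$, and let

$$A_l=\prod_{a,b\le l,\ a\ne b}K(\mathbf x(B_a),\mathbf y(B_b)).$$

To an alignment of $\Omega_m^{ij}$, associate the index $l$ of the first diagonal box it visits. If it visits none, take the index of the block containing step $m$. In both cases $i+j\le|\Omega_{m_{l+1}}|$.

The columns preceding the first visit, or all columns if there is no visit, lie in the boxes appearing in $A_l$. The remaining columns form an alignment of $\omega_{m_l+1}\cdots\omega_m$, with additional end gaps costing at most $g(1)|B_l|$. The alignments with index $l$ therefore contribute at most

$$A_l\,e^{g(1)|B_l|}\,G(\omega_{m_l+1}\cdots\omega_m)\le A_l\,e^{g(1)|B_l|}\,\frac{G(\Omega_m)}{G(\Omega_{m_l})}.$$

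The required inequality follows with $D=\ln(1+\sum_le^{Y_l})$, where

$$Y_l=\ln A_l+g(1)|B_l|+c\,|\Omega_{m_{l+1}}|-\ln G(\Omega_{m_l}).$$

To bound $\mathbb ED$, fix $w$ with $\mathbb E\ln G(\Omega_w)\ge3\gamma w/4$. By (1.3), $\ln G(\Omega_{m_l})$ is at least a sum of $\lfloor m_l/w\rfloor$ independent copies of $\ln G(\Omega_w)$, plus a remainder bounded in $L^4$. The two lengths in $Y_l$ are also sums of independent, identically distributed variables, and all these variables have finite moments. By (1.6), $\|\ln A_l\|_4\le C(l+1)^3$. Since $m_l$ grows geometrically, we obtain

$$Y_l\le-\gamma m_l/2+R_l,\qquad\|R_l\|_4\le C(1+m_l)^{1/2}.$$

It follows that $D\le C+\sum_l(R_l-\gamma m_l/4)_+$. For $l\ge1$, the $l$th term has mean at most $C\,\mathbb ER_l^4/m_l^3\le C/m_l$, which is summable. Reading the steps from right to left proves the last assertion. ■

We can now measure the effect of inserting an arbitrary pair into a homologous one.

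**Lemma 1.13** *There is $C$ such that*

$$m\gamma-C\le\mathbb E\ln G(\Omega_m)\le m\gamma\qquad\text{for all }m.\tag{1.8}$$

*Let $L,R$ be independent blocks with fixed numbers of steps adding up to $m$, and let $u$ be a fixed pair. Then*

$$\mathbb E\ln G(LuR)\ge m\gamma+\ln G(u)-2C.\tag{1.9}$$

*If $K$ is strongly calibrated, then also*

$$\mathbb E\ln G(LuR)\le m\gamma+\ln K(u)+C\ln(2+|u|).\tag{1.10}$$

**Proof** Consider an alignment of $LuR$. Let $i,j$ be the numbers of letters in the two strings of $L$ that follow the last column lying entirely in $L$. If there is no such column, take the full lengths. Define $i',j'$ in the same way from the letters of $R$ preceding the first column lying entirely in $R$.

Call the corresponding suffixes $\mathbf x_1,\mathbf y_1$ and the corresponding prefixes $\mathbf x_3,\mathbf y_3$, and write $u=(\mathbf x_2,\mathbf y_2)$. A column that lies entirely in neither $L$ nor $R$ belongs to $u$ or to a box $(\mathbf x_a,\mathbf y_b)$ with $a\ne b$. Drop the penalties between groups, and apply lemma 1.12 to the shortened versions of $L$ and $R$. This gives

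$$G(LuR)\le e^{D+D'}G(L)\,G(R)\,K(u)\,\Xi,\qquad\Xi=\sum_{i,j,i',j'}e^{-c(i+j+i'+j')}\prod_{a\ne b}K(\mathbf x_a,\mathbf y_b).\tag{1.11}$$

By extending $L$ leftward and $R$ rightward with further independent steps, we may let the sum range over all of $\mathbb N^4$.

For fixed indices, each of the six factors in the product compares a random string with a string that is fixed or independent of it. Under strong calibration each factor has mean at most $(2+|u|+i+j+i'+j')^C$. When $u$ is empty, calibration is enough for this. By subadditivity of $z\mapsto z^{1/6}$ and Hölder's inequality, $\mathbb E\,\Xi^{1/6}\le(2+|u|)^C$. Jensen's inequality then gives $\mathbb E\ln\Xi\le C\ln(2+|u|)$.

For empty $u$, (1.11) shows that $m\mapsto\mathbb E\ln G(\Omega_m)+C$ is subadditive, which gives the lower bound in (1.8). The upper bound is the definition of $\gamma$. Finally, (1.9) follows from (1.3) and (1.8), and (1.10) follows from (1.11) and (1.8). ■

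We now prove the proposition. By its hypothesis and lemma 1.10, the rate of $G_\theta$ is at least $\gamma_0$. Put

$$\Delta_m=\ln G_0(\Omega_m)-\ln G_\theta(\Omega_m).$$

By (1.7) and calibration,

$$\Pr\big(\Delta_m\le-z,\ |\Omega_m|\le3\mu m\big)\le e^{-z}\sum_{|u|\le3\mu m}Q(u)\,G_\theta(u)\le(2m)^Ce^{-z}.$$

Since $|\Delta_m|\le C|\Omega_m|$, the negative part of $\Delta_m$ has mean $O(\ln m)$. The two rates are therefore equal, and (1.8) yields

$$|\mathbb E\Delta_m|\le C,\qquad\mathbb E|\Delta_m|=O(\ln m).\tag{1.12}$$

Fix a pair $u$ of nonempty strings. A single step equals $u$ with some probability $\rho>0$. Let $M$ be the number of $t\le m$ with $\omega_t=u$. Hoeffding's inequality gives $\Pr(|M-\rho m|>m^{2/3})\le2e^{-2m^{1/3}}$. Together with (1.12) and $\|\Delta_m\|_2\le Cm$, this shows that

$$\rho\sum_{t=1}^m\big(\mathbb E[\Delta_m\mid\omega_t=u]-\mathbb E\Delta_m\big)=\mathbb E\big[\Delta_m(M-\rho m)\big]=O(m^{2/3}\ln m).$$

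Hence, for a constant $C$ that does not depend on $u$,

$$\limsup_{m\to\infty}\Big|\frac1m\sum_{t=1}^m\mathbb E[\Delta_m\mid\omega_t=u]\Big|\le C.\tag{1.13}$$

Conditionally on $\omega_t=u$, the pair $\Omega_m$ has the form $LuR$. Apply (1.10) to $G_0$ and (1.9) to $G_\theta$. Then (1.13) gives

$$\ln G_\theta(u)\le\ln k(u)+C\ln(2+|u|).$$

By (1.4) and the monotonicity of $k$, it follows that $e^{SW_\theta(u)}\le(2+|u|)^Ck(u)$ for all pairs. This is one half of (1.2).

It also shows that $e^{SW_\theta}$ is strongly calibrated. We may therefore apply (1.10) to $G_\theta$ and (1.9) to $G_0$, which gives

$$\ln G_0(u)\le SW_\theta(u)+C\ln(2+|u|).$$

Another application of (1.4) proves the other half of (1.2). ■

## Appendix C: Proof of Theorem 1.6

Extend definition 1.1 by allowing $S$ to take the value $-\infty$ and $g$ the value $+\infty$. Inequalities (1.4), (1.5), and (1.6) remain valid. Let $\Theta$ be the set of extended schemes such that

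$$\mathbb E\,G_\theta(\mathbf x,\mathbf y)\le1\quad\text{for independent random strings of all lengths.}$$

By (1.4), the functions $e^{SW_\theta}$ with $\theta\in\Theta$ are calibrated with a common constant. Strings of length one give $\sum_{a,b}p(a)p(b)e^{S(a,b)}\le1$, so $S$ is uniformly bounded above. Consequently $\Theta$ is compact under pointwise convergence of $(e^S,e^{-g})$. By dominated convergence, $a_m(\theta)=\mathbb E\,SW_\theta(\Omega_m)$ is continuous on $\Theta$.

**Lemma 1.14** *There is $\varepsilon\in(0,I/5)$ such that*

$$\sup_{\theta\in\Theta}P_n\big(SW_\theta\ge n(I-5\varepsilon)\big)\to0.$$

**Proof** We first show that $\limsup_m a_m(\theta)/m<\gamma_0$ for each $\theta\in\Theta$. If $g(1)<\infty$, then $g$ is finite and this follows from propositions 1.8 and 1.9.

If $g(1)=\infty$, only gapless alignments count, and there are at most $(2+|\Omega_m|)^3$ of them. Condition on the gap lengths of the steps, and fix such an alignment. Among its columns that are not true columns, call two adjacent if they contain the two letters of one true column. This graph has maximum degree at most two, so it can be colored with three colors. Within a color class, all letters are independent with law $p$. By Hölder's inequality, the total score $Z$ of these columns satisfies $\mathbb Ee^{Z/3}\le1$. The maximum of $Z$ over gapless alignments thus has mean $O(\ln m)$.

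The true columns contribute at most $CN^*$, where $N^*$ is their largest number on one diagonal. Their diagonals follow a nondegenerate random walk, which returns to its starting point at time $t$ with probability $O(t^{-1/2})$. Counting pairs of true columns on a common diagonal gives $\mathbb E(N^*)^2=O(m^{3/2})$. Hence $a_m(\theta)=o(m)$.

Next we make the bound uniform. By (1.5) and (1.6), $a_{2^{j+1}}\le2a_{2^j}+C_0(j+1)$ on $\Theta$. The continuous functions

$$b_j=2^{-j}\big(a_{2^j}+C_0(j+2)\big)$$

are therefore nonincreasing in $j$. The open sets $\{b_j<\gamma_0\}$ increase and cover $\Theta$. By compactness there is $\eta>0$ such that $a_{2^j}\le2^j(\gamma_0-3\eta)$ on $\Theta$ for all large $j$.

Fix such a $j$, and let $m$ be a multiple of $2^j$. Cut $\Omega_m$ into blocks of $2^j$ steps. Merge them in pairs, then in pairs of pairs, and so on, applying (1.5) at each merger. This bounds $SW_\theta(\Omega_m)$ by the sum of the independent scores of the blocks plus a nonnegative error. By (1.6), the error has mean at most

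$$\sum_{i\ge j}C(i+1)\,m\,2^{-i}\le C'm\,(j+1)\,2^{-j}.$$

The inequalities of Chebyshev and Markov give, uniformly on $\Theta$,

$$\Pr\big(SW_\theta(\Omega_m)\ge m(\gamma_0-\eta)\big)\le C_j/m+C(j+1)2^{-j}.$$

Choose $\eta'>0$ and $\varepsilon\in(0,I/5)$ with $(1+\eta')(\gamma_0-\eta)/\mu<I-5\varepsilon$. Take $m\sim(1+\eta')n/\mu$, so that $\Omega_m$ contains the two prefixes of length $n$ with probability tending to one. Let $n\to\infty$, and then $j\to\infty$. ■

It remains to relate an arbitrary scheme to $\Theta$. We use exponential tilting of global scores, a standard device in alignment statistics (see Grossmann and Yakir, 2004). All constants and all lower bounds on $n$ below are independent of the scheme.

Let $\theta=(S,g)$ be a scheme, and suppose that $P_n(SW_\theta\ge nt)\ge\alpha$. We show that for large $n$,

$$Q_n(SW_\theta\ge nt)\ge e^{-n(I-2\varepsilon)}.\tag{1.14}$$

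With theorem 1.5, this proves (1.1) for $\delta=\varepsilon$.

Let $S^*=\max S$. If $S^*\le0$, then $SW_\theta=0$ and (1.14) is trivial. Assume $S^*>0$, and note that $t\le S^*$.

**Normalization.** Fix an integer $w\ge2$ with $12\ln(2+w)/(w-1)\le\varepsilon/2$. Let $H=\ln G_\theta$. For $\lambda\ge0$ and $1\le v\le w$, put

$$\Lambda_v(\lambda)=\frac1v\ln\mathbb E_{Q_v}e^{\lambda H},\qquad\Phi=\max(0,\Lambda_1,\dots,\Lambda_w).$$

For $\kappa\ge0$, let $\theta(\lambda,\kappa)$ be the scheme with matrix $\lambda S-\kappa$ and gap penalty $\lambda g(\ell)+\kappa\ell/2$. Then

$$G_{\theta(\lambda,\kappa)}(u)=e^{\lambda H(u)-\kappa|u|/2}.$$

We claim that $\theta(\lambda,\Phi(\lambda)+\varepsilon)\in\Theta$. Let $E(i,j)$ be the mean of $G_{\theta(\lambda,\Phi(\lambda))}$ on independent random strings of lengths $i,j$. For $i+j\le w$, the symmetry of $S$ and (1.3) give

$$E(i,j)^2=E(i,j)\,E(j,i)\le E(i+j,i+j)\le1.$$

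For $i+j>w$, any aligned pair can be cut, without splitting a column, into at most $2(i+j)/(w-1)$ consecutive subpairs of total length $w-1$ or $w$, the last possibly shorter. There are at most $2w+1$ choices for each cut. For fixed cuts the pieces are independent, and by (1.4) the exponentiated SW score of each has mean at most $(2+w)^4$. Therefore

$$E(i,j)\le(2+w)^{12(i+j)/(w-1)}\le e^{\varepsilon(i+j)/2},$$

which proves the claim.

On strings of length $n$ we have $SW_{\theta(\lambda,\kappa)}\ge\lambda SW_\theta-n\kappa$. Once the supremum in lemma 1.14 is below $\alpha$, it follows that $\lambda t-\Phi(\lambda)-\varepsilon<I-5\varepsilon$ for every $\lambda\ge0$. Writing $\Phi^*(\sigma)=\sup_{\lambda\ge0}(\lambda\sigma-\Phi(\lambda))$, we obtain

$$\Phi^*(t)\le I-4\varepsilon.\tag{1.15}$$

**Choice of the tilt.** Let $\rho$ be the probability that two independent letters score $S^*$. On strings of length $v$ we have $H\le vS^*$, with equality exactly when all $v$ diagonal columns score $S^*$. Hence

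$$\lambda S^*+\ln\rho\le\Phi(\lambda)\le\lambda S^*,\qquad\lim_{\lambda\to\infty}\big(\Phi(\lambda)-\lambda S^*\big)=\ln\rho.$$

In particular $\Phi^*(S^*)=-\ln\rho$. If this is at most $I-3\varepsilon$, then $Q_n(SW_\theta\ge nt)\ge\rho^n$ proves (1.14).

Suppose instead that $\Phi^*(S^*)>I-3\varepsilon$. The function $\Phi^*$ is finite, convex, and lower semicontinuous on $[t,S^*]$, hence continuous there. So there is $\sigma\in(t,S^*)$ with $\Phi^*(\sigma)=I-3\varepsilon$. The supremum defining $\Phi^*(\sigma)$ is attained at some $\lambda>0$, at which $\sigma$ is a subgradient of $\Phi$. Since $\Phi$ is a finite maximum of smooth convex functions, there are $c_v\ge0$ with $\sum_vc_v\le1$ such that

$$\sigma=\sum_vc_v\Lambda_v'(\lambda),\qquad\Phi(\lambda)=\sum_vc_v\Lambda_v(\lambda).$$

**Production of false positives.** Along the main diagonal, mark consecutive disjoint subpairs, $\lfloor c_vn/v\rfloor$ of them with both lengths equal to $v$, for each $v$. Tilt the law of each by the density $e^{\lambda H-v\Lambda_v(\lambda)}$, and let $Z$ be the logarithm of the product of these densities.

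Under the tilted law, $Z$ is a sum of at most $n$ independent terms. Their second moments are bounded in terms of $p$ and $w$, because each density $f$ is at most $(\min p)^{-2w}$ and $f\ln^2f$ is bounded on that range. The mean of $Z$ is

$$n\big(\lambda\sigma-\Phi(\lambda)\big)+O(1)=n(I-3\varepsilon)+O(1).$$

For large $n$, the event $F=\{|Z-n(I-3\varepsilon)|\le n\varepsilon/2\}$ thus has tilted probability at least $1/2$. Therefore

$$Q_n(F)\ge\tfrac12\,e^{-n(I-5\varepsilon/2)}.$$

The rounding has left a length $d=\sum_v(c_vn-v\lfloor c_vn/v\rfloor)\le w^2$ unused, and at least $\lceil d\rceil$ diagonal positions remain after the marked subpairs. Require the first $\lceil d\rceil$ of them to score $S^*$. This event is independent of $F$, and its probability is at least $(\min p)^{2w^2}$. When both events occur, (1.3) and $\Lambda_v(\lambda)\le\lambda S^*$ give

$$\lambda\,SW_\theta\ \ge\ Z+n\Phi(\lambda)\ \ge\ n\big(I-4\varepsilon+\Phi(\lambda)\big)\ \ge\ \lambda nt,$$

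where the last inequality is (1.15). This proves (1.14), and hence theorem 1.6. ■
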